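# A sharp threshold for the uniqueness and complexity of scaling points in nonsymmetric conic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The problem of finding a Nesterov–Todd scaling point of a given primal–dual pair is studied for a general logarithmically homogeneous self-concordant barrier with parameter $\nu\ge2$. We prove that the problem changes character when the radius of the Skajaa–Ye neighborhood of the central path passes $\sqrt{\nu/(\nu-1)}$. Up to and including this radius, the scaling point is unique and can be found to $\epsilon$-accuracy with $\mathcal O(n^2\log^2(2/\epsilon))$ barrier evaluations in dimension $n$. For every larger radius, there are barriers and pairs with exponentially many scaling points in $\nu$ (if $\nu\ge4$), and deterministic black-box methods need a positive power of $1/\epsilon$ evaluations already in dimension four (if $\nu\ge13$). Moreover, for every fixed radius greater than one, the problem is CLS-hard for barriers assembled by sums and linear maps from logarithms and the standard barrier of the exponential cone. The same holds for every nonsymmetric power cone with rational exponent.

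## 1 Introduction

The subject of this paper is the equation

$$\nabla^2F(w)\,x=s,\qquad w\in\mathcal K^\circ, \tag{SP}$$

where $\mathcal K\subset\mathbb R^n$ is a proper cone, $F$ is a logarithmically homogeneous self-concordant barrier (LHSCB) for $\mathcal K$ with parameter $\nu$, and the *pair* $(x,s)\in\mathcal K^\circ\times(\mathcal K^*)^\circ$ is given. A solution $w$ is called a *scaling point*.

Scaling points were introduced by Nesterov and Todd [13,14]. They always exist. For self-scaled barriers they are unique and explicit, and they define the search directions of the standard primal–dual interior-point methods (IPMs) for symmetric cones. Uniqueness extends to barriers with *negative curvature* [15], a class that contains the hyperbolic barriers [8]. The standard barrier of the exponential cone is outside this class [3].

Methods for general cones avoid solving (SP). Nesterov [10] first finds $w$ by a centering phase and then constructs a pair that it scales. Tunçel [18] replaces $\nabla^2F(w)$ by a positive definite matrix that maps $x$ to $s$ but need not be a Hessian of $F$, an approach developed further in [3,4,9,20]. Skajaa and Ye [17] use the Hessian at $x$ and keep their iterates in a neighborhood $\mathcal N(\eta)$ of the central path, defined for $\eta\in[0,1]$. See [16] for a corrected analysis of their method.

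In their conclusions, Skajaa and Ye suggest that finding a scaling point is a more complex problem when the cone is nonsymmetric. We ask how complex it is, and how the answer depends on the radius $\eta$. The answer is governed by the number

$$\eta_\nu=\sqrt{\nu/(\nu-1)}.$$

| | $\eta\le\eta_\nu$, every barrier | $\eta>\eta_\nu$, worst case |
|---|---|---|
| Number of scaling points | one | at least $2^{\lfloor(\nu-1)/3\rfloor}$, if $\nu\ge4$ |
| Deterministic evaluations | $\mathcal O(n^2\log^2(2/\epsilon))$ | $\epsilon^{-\Omega(1)}$ with $n=4$, if $\nu\ge13$ |

Since $\eta_\nu$ decreases to $1$ as $\nu\to\infty$, the interval $[0,1]$ used in [17] is exactly the set of radii for which (SP) is well behaved for all barriers. We also show that the difficulty appears with the explicit barriers used in [17], once they are composed with linear maps. We are not aware of an earlier uniqueness radius for general barriers, or of an earlier hardness result for (SP).

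We assume throughout that $\nu\ge2$. An *evaluation* at a point reports whether the point is in $\mathcal K^\circ$ and, if so, returns the value, gradient and Hessian of $F$. Evaluation counts refer to exact arithmetic.

The paper has two main parts, preceded by notation in Sect. 2. Section 3 treats pairs inside the threshold and Sect. 4 treats pairs outside it. Conclusions follow in Sect. 5. The results are stated in the main text and proved in the appendices.

## 2 Scaling points and the central path

We write $g_x=\nabla F(x)$ and $H_x=\nabla^2F(x)$, and $F'''_x[h]$ for the derivative of $H_x$ in the direction $h$. The local norms are $\|u\|_x=\|H_x^{1/2}u\|$ and $\|v\|_x^*=\|H_x^{-1/2}v\|$. For a pair $(x,s)$, put

$$\mu=x^Ts/\nu,\qquad \pi=\|s/\mu+g_x\|_x^* .$$

The neighborhood $\mathcal N(\eta)$ consists of the pairs with $\pi\le\eta$. In the homogeneous model of [17], this definition is applied to the cone $\mathcal K\times\mathbb R_+$. We call $w\in\mathcal K^\circ$ an *$\epsilon$-scaling point* if

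$$\|s-H_wx\|_x^*\le\epsilon\mu .$$

Replacing $(s,w)$ by $(ts,w/\sqrt t)$ with $t>0$ preserves both definitions, so $s$ may be rescaled freely. The vectors $s/\mu+g_x$ and $g_x$ are orthogonal in the dual local norm, and $\|g_x\|_x^*=\sqrt\nu$. Therefore

$$\bar\pi:=\min_{t>0}\|ts+g_x\|_x^*=\frac{\pi}{\sqrt{1+\pi^2/\nu}},\qquad\text{and}\qquad \bar\pi\le1\iff\pi\le\eta_\nu. \tag{1}$$

If $s$ is rescaled to attain this minimum, then $\mu=1-\bar\pi^2/\nu$.

As in [13], the scaling points are the stationary points of

$$\Phi(w)=s^Tw-g_w^Tx,\qquad r_w:=\nabla\Phi(w)=s-H_wx .$$

The sublevel sets of $\Phi$ are compact subsets of $\mathcal K^\circ$, so $\Phi$ has a minimizer. With $a=\|x-w\|_w$, its Hessian satisfies

$$2(1-a)H_w\preceq\nabla^2\Phi(w)=-F_w'''[x]\preceq2(1+a)H_w. \tag{2}$$

Both facts are verified in Appendix 1. The barrier has *negative curvature* if $F'''_w[x]\preceq0$ for all $w\in\mathcal K^\circ$ and $x\in\mathcal K$. Without this property, $\Phi$ need not be convex.

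From now on we write $\psi=s+g_x$.

## 3 Pairs inside the threshold

### 3.1 Uniqueness

By (1), a pair in $\mathcal N(\eta_\nu)$ can be rescaled so that $\beta:=\|\psi\|_x^*\le1$. The first lemma controls the quantity $a$ in (2).

**Lemma 1** *Assume $\beta\le1$. Let $w\in\mathcal K^\circ$ and $a=\|x-w\|_w$, and let $\rho\ge0$ satisfy $r_w^T(w-x)\le\rho a$. Then*

$$a<1+\rho\qquad\text{and}\qquad a\le1-\sqrt{1-\beta}+\rho .$$

*Proof* See section "Localization" of Appendix 2.

One can always take $\rho=\|r_w\|_w^*$. One can take $\rho=0$ on the set

$$\mathcal D=\{w\in\mathcal K^\circ:\ r_w^T(w-x)\le0\},$$

which contains every scaling point. Thus $\nabla^2\Phi\succ0$ on $\mathcal D$. The next lemma turns this local information into a global inequality, without requiring $\mathcal D$ to be convex.

**Lemma 2** *Assume $\beta\le1$. If $w\in\mathcal D$, $w'\in\mathcal K^\circ\setminus\{w\}$ and $\Phi(w')\le\Phi(w)$, then $r_w^T(w'-w)<0$.*

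*Proof* See section "Separation" of Appendix 2.

**Theorem 1** *For every LHSCB with parameter $\nu\ge2$, every pair in $\mathcal N(\eta_\nu)$ has exactly one scaling point.*

*Proof* A minimizer $w'$ of $\Phi$ is a scaling point. Any other scaling point $w$ would have $r_w=0$, contradicting Lemma 2. ∎

### 3.2 Algorithms and their complexity

Lemma 2 gives a cutting-plane method. From a trial point $y$, we locate by bisection the last point $p$ of the segment $[x,y]$ that lies in $\mathcal D$, and we cut with $r_p$. This works on the whole closed neighborhood $\mathcal N(\eta_\nu)$.

When $\bar\pi<1$, there is a simpler method whose iteration count does not depend on $n$. It is based on the step

$$w^+=w+\tfrac14\left(x-H_w^{-1}s\right). \tag{3}$$

**Lemma 3** *Assume $\beta<1$ and put $\sigma=\sqrt{1-\beta}$. If $\|r_w\|_w^*\le\sigma/4$, then $w^+\in\mathcal K^\circ$ and $\|r_{w^+}\|_{w^+}^*\le(1-\sigma/8)\|r_w\|_w^*$.*

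*Proof* See section "Contraction" of Appendix 3.

Algorithm 1 reaches this region of convergence by moving the right-hand side of (SP) from $-g_x$, whose scaling point is $x$, to $s$.

---

**Algorithm 1** Scaling point by continuation

**Require:** A pair rescaled so that $\|\psi\|_x^*=\bar\pi<1$, and $\epsilon\in(0,1]$.

1. Set $w:=x$, $\sigma:=1$ and $\sigma_*:=\sqrt{1-\bar\pi}$.
2. **While** $\sigma>\sigma_*$:
   - Set $\sigma:=\max\{\sigma_*,15\sigma/16\}$ and $\tilde s:=-g_x+(1-\sigma^2)\psi/\bar\pi$.
   - Apply (3), with $\tilde s$ in place of $s$, until $\|\tilde s-H_wx\|_w^*\le\sigma/16$.
3. Apply (3) until $\|r_w\|_x^*\le\epsilon\mu$.

---

**Theorem 2** *Let $(x,s)\in\mathcal N(\eta_\nu)$ and $\epsilon\in(0,1]$.*

1. *An $\epsilon$-scaling point can be found deterministically with $\mathcal O(n^2\log^2(2/\epsilon))$ evaluations.*
2. *If $\bar\pi<1$, Algorithm 1 finds one with $\mathcal O((1-\bar\pi)^{-1/2}\log(2/\epsilon))$ evaluations.*

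*The implied constants are absolute.*

*Proof* See Appendix 3.

The second bound is $\mathcal O(\log(2/\epsilon))$ on $\mathcal N(\eta)$ for each fixed $\eta<1$. It is $\mathcal O(\sqrt\nu\log(2/\epsilon))$ on $\mathcal N(1)$, where (1) gives $1-\bar\pi\ge1/(2\nu+2)$.

## 4 Pairs outside the threshold

### 4.1 One additional inequality

A badly centered pair can be brought arbitrarily close to the threshold by adding one linear inequality that is almost active at $x$. The new logarithmic term dominates the gradient and Hessian at $x$, but it barely affects (SP).

**Lemma 4** *Assume $\mu=1$ and $\pi\ge4/5$. Let $0<\gamma\le1/24$ and let $\ell$ satisfy*

$$\ell^Tx=\gamma,\qquad \|\ell+\psi\|_x^*\le\gamma ;$$

*for example, $\ell=-\psi-(\gamma/\nu)g_x$. Let $\widehat F(y)=F(y)-\log\ell^Ty$, a LHSCB with parameter $\nu+1$ for $\mathcal K\cap\{y:\ell^Ty\ge0\}$. Then:*

1. *$(x,s)$ is a pair for $\widehat F$, and with respect to $\widehat F$ it has $\bar\pi\le1+2\gamma$.*
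2. *Every $\gamma^2/(2\nu)$-scaling point for $\widehat F$ is a $2^{16}\nu^3\gamma$-scaling point for $F$.*

*Proof* See section "Adding an inequality" of Appendix 4.

### 4.2 The exponential and power cones

The barriers used in [17] are

$$F_{\exp}(x)=-\log(x_3\log(x_2/x_3)-x_1)-\log x_2-\log x_3,$$

$$F_\alpha(x)=-\log(x_2^{2\alpha}x_3^{2-2\alpha}-x_1^2)-(1-\alpha)\log x_2-\alpha\log x_3 .$$

Both have parameter $3$, see [2].

**Lemma 5**

1. *For $F_{\exp}$ and the pair $x=(-1,1,1)$, $s=(-1,e^{-50},50)$, there are at least three scaling points. At least two are strict local minimizers of $\Phi$.*
2. *Neither $F_{\exp}$ nor any $F_\alpha$ with $\alpha\in(0,1)\setminus\{1/2\}$ has negative curvature.*

*Proof* See section "The three-dimensional barriers" of Appendix 4. Part 2 for $F_{\exp}$ was observed in [3].

Together, Lemmas 4 and 5 show that the radius in Theorem 1 cannot be increased when $\nu\ge4$.

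**Theorem 3** *For every real $\nu\ge4$ and every $\eta>\eta_\nu$, there are a LHSCB with parameter $\nu$ and a pair in $\mathcal N(\eta)$ with at least $2^{\lfloor(\nu-1)/3\rfloor}$ scaling points.*

*Proof* See section "Many scaling points" of Appendix 4.

### 4.3 Lower bounds

The same radius limits Theorem 2.

**Theorem 4** *Let $\nu\ge13$ and $\eta>\eta_\nu$. Consider a deterministic method that finds an $\epsilon$-scaling point for every LHSCB with parameter $\nu$ on a cone in $\mathbb R^4$ and every pair in $\mathcal N(\eta)$. Its worst-case number of evaluations is $\Omega(\epsilon^{-1/104})$ as $\epsilon\to0$. This remains true for infinitely differentiable barriers on explicitly given cones, with evaluations that return derivatives of all orders.*

*Proof* See section "Black-box barriers" of Appendix 5.

We have not tried to optimize the exponent. Any positive exponent makes the cost exponential in the number of correct digits.

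We turn to explicit barriers. Given a LHSCB $F_0$, let $\mathcal B(F_0)$ be the class of LHSCBs of the form

$$F(y)=\sum_iF_0(L_iy)-\sum_j\log\ell_j^Ty$$

with rational matrices $L_i$ and rational vectors $\ell_j$. Call $F_0$ *effective* if it is of class $C^4$ and, at each fixed rational interior point, its derivatives of orders one to three can be computed to $k$ bits in time polynomial in $k$.

The class CLS, which equals $\mathrm{PPAD}\cap\mathrm{PLS}$, captures the complexity of finding Karush–Kuhn–Tucker (KKT) points of smooth nonconvex problems to high accuracy [5].

**Theorem 5** *Let $F_0$ be an effective LHSCB.*

1. *If $F_0$ has negative curvature, then $\Phi$ is strictly convex for every $F\in\mathcal B(F_0)$ and every pair.*
2. *Otherwise, for every fixed $\eta>1$, the following problem is CLS-hard: given $F\in\mathcal B(F_0)$, a rational pair in $\mathcal N(\eta)$ and $\epsilon>0$ in binary, find a rational $\epsilon$-scaling point.*

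*The second case applies to $F_{\exp}$, and to $F_\alpha$ for every rational $\alpha\in(0,1)\setminus\{1/2\}$.*

*Proof* See section "Explicit barriers" of Appendix 5. Part 1 is the known case [13,15], included to show that the classification is complete.

## 5 Conclusions

We have shown that $\sqrt{\nu/(\nu-1)}$ is the exact radius up to which scaling points are always unique (for $\nu\ge4$) and always computable with polylogarithmically many deterministic evaluations (for $\nu\ge13$). The positive results hold for all $\nu\ge2$. We have not settled their sharpness for the remaining small values of $\nu$.

For the algorithm of [17], there are two consequences.

- At every iterate, the Nesterov–Todd predictor equation $d_s+H_wd_x=-s$ is unambiguously defined. It is primal–dual symmetric, since $H_w^{-1}$ is the Hessian of the conjugate barrier at $-g_w$.
- Algorithm 1 approximates $w$ from the primal barrier alone, without using the constraint matrix. On a product of three-dimensional cones, each step costs $\mathcal O(n)$ operations.

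We do not claim a better iteration bound for the resulting IPM.

The hard instances of Theorem 5 couple many copies of $F_0$ through linear maps, whereas on a direct product (SP) splits into small problems. The cones in Theorems 4 and 5 are polyhedral, so the difficulty lies in the barrier. These barriers still support the usual $\mathcal O(\sqrt\nu\log(1/\epsilon))$ iteration bound. Thus, in the black-box model, finding one scaling point to $\epsilon$-accuracy can cost exponentially more than solving the conic problem to that accuracy.

## Appendix 1: Properties of the barrier function

The following facts are standard [11,12]. For $w\in\mathcal K^\circ$, we have $-g_w\in(\mathcal K^*)^\circ$ and

$$H_ww=-g_w,\qquad \|w\|_w^2=-g_w^Tw=\nu,\qquad F_w'''[w]=-2H_w,\qquad \pm F'''_w[h]\preceq2\|h\|_wH_w. \tag{4}$$

If $c=\|y-w\|_w<1$, then $y\in\mathcal K^\circ$ and

$$(1-c)^2H_w\preceq H_y\preceq(1-c)^{-2}H_w. \tag{5}$$

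For $x,w\in\mathcal K^\circ$ and $y\in\mathcal K$,

$$(g_x-g_w)^T(x-w)\ge\frac{\|x-w\|_x^2}{1+\|x-w\|_x},\qquad \|y\|_w\le-g_w^Ty. \tag{6}$$

We record some consequences. Writing $x=w+(x-w)$ and using (4) gives (2).

With $h=x-w$, $a=\|h\|_w$ and $b=\|h\|_x$, relations (4) and (6) give

$$H_wx+g_x=H_wh+(g_x-g_w),\qquad h^T(H_wx+g_x)\ge a^2+\frac{b^2}{1+b}. \tag{7}$$

If $x\pm u\in\mathcal K$, then applying (6) to both points gives

$$\|u\|_w\le-g_w^Tx\le\sqrt\nu\,\|x\|_w. \tag{8}$$

By (5), this applies whenever $\|u\|_x\le1$.

Finally, both terms of $\Phi$ are positive. On a sublevel set, the first term bounds $w$. The second bounds $F(w)$ from above, since $F(w)\le F(x)-\nu-g_w^Tx$ by convexity. Hence the sublevel sets are compact subsets of $\mathcal K^\circ$.

## Appendix 2: Uniqueness

### Localization

We may assume $c:=a-\rho>0$. Since $H_wx+g_x=\psi-r_w$, inequality (7) gives

$$a^2+\frac{b^2}{1+b}\le\beta b+\rho a .$$

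Using $c^2\le a^2-\rho a$ and dividing by $b$, we get

$$\beta\ge\frac{c^2}b+\frac b{1+b}.$$

The right-hand side exceeds $1$ if $c\ge1$, so $c<1$. Moreover, it equals

$$c^2\,\frac{1+b}b+\frac b{1+b}-c^2\ \ge\ 2c-c^2 .$$

Thus $(1-c)^2\ge1-\beta$, which proves Lemma 1.

### Separation

Consider $\varphi(t)=\Phi(x+td)$ for $t\ge0$ and $d\ne0$. Whenever $\varphi'(t)\le0$, the point $x+td$ lies in $\mathcal D$, so $\varphi''(t)>0$ by Lemma 1 and (2). Hence, once $\varphi'$ is nonnegative, it is positive from then on. On each ray from $x$, therefore, $\mathcal D$ is an initial segment, possibly just $\{x\}$. The function $\Phi$ strictly decreases on this segment and strictly increases after it.

For $y\ne x$, let

$$p(y)=x+t(y)(y-x),\qquad t(y)\in[0,1],$$

be the minimizer of $\Phi$ on $[x,y]\cap\mathcal K^\circ$. It is the last point of $[x,y]$ in $\mathcal D$. It depends continuously on $y$, because it is unique and the sublevel sets of $\Phi$ are compact.

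Since $r_x=\psi$, we have $t(y)>0$ exactly on the half-space $U=\{y:\psi^T(y-x)<0\}$. Every $y\in\mathcal K^\circ\setminus\{x\}$ with $\Phi(y)\le\Phi(x)$ lies in $U$. This proves Lemma 2 when $w=x$.

Now let $w\ne x$. Then $\Phi(w')\le\Phi(w)<\Phi(x)$, so $[w,w']\subset U$. If $x,w,w'$ are collinear, then $w$ and $w'$ are on the same ray and the claim follows from the first paragraph. Assume that they are not collinear, and suppose that $r_w^T(w'-w)\ge0$.

We have $\Phi(p(w'))\le\Phi(w')\le\Phi(w)=\Phi(p(w))$. So $\Phi\circ p$ attains its maximum over $[w,w']$ at some $\bar y\ne w'$. Put $\bar p=p(\bar y)$ and $\bar r=r_{\bar p}$.

The segment contains points $y\ne\bar y$ arbitrarily close to $\bar y$ with $\bar r^T(y-\bar y)\ge0$. If $\bar y$ is an interior point, we choose the appropriate side. If $\bar y=w$, this is our supposition. For such $y$,

$$\bar r^T(p(y)-\bar p)=t(y)\,\bar r^T(y-\bar y)+(t(y)-t(\bar y))\,\bar r^T(\bar y-x)\ge0,$$

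because $\bar r^T(\bar y-x)$ is zero if $t(\bar y)<1$ and nonpositive if $t(\bar y)=1$.

The points $p(y)$ and $\bar p$ differ from $x$ and lie on different rays, so they are distinct. Since $\bar p\in\mathcal D$, the function $\Phi$ is strictly convex on a ball around $\bar p$. For $y$ close enough to $\bar y$, it follows that $\Phi(p(y))>\Phi(\bar p)$. This contradicts the choice of $\bar y$ and proves Lemma 2.

## Appendix 3: Algorithm complexity

We rescale $s$ so that $\|\psi\|_x^*=\bar\pi\le1$. Then $\mu\ge1/2$.

### The cutting-plane method

Put $\sigma=\sqrt\epsilon/2$ and replace $s$ by $-g_x+(1-\sigma^2)\psi\in(\mathcal K^*)^\circ$. This moves $s$ by at most $\sigma^2$ in the dual local norm and makes $\beta\le1-\sigma^2$. It suffices to find $w$ with $\|r_w\|_x^*\le\sigma^2$ for the new pair. Choose coordinates with $H_x=I$, and let $w_*$ be the minimizer of $\Phi$.

Let $w\in\mathcal D$. Lemma 1 and (5) give $\|x-w\|_w\le1-\sigma$, $\|x-w\|\le1/\sigma$ and $H_w\preceq\sigma^{-2}I$. If $\|y-w\|\le\sigma^2/4$, then $\|y-w\|_w\le\sigma/4$ and

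$$\|x-y\|_y\le\frac{1-3\sigma/4}{1-\sigma/4}<1 .$$

By (2) and (5), $0\prec\nabla^2\Phi(y)\preceq6\sigma^{-2}I$ on this ball.

Put $\varrho=\sigma^4/12$, and let $p\in\mathcal D$ have $\|r_p\|\ge\sigma^2/2$. A step of length $\varrho$ along $-r_p$ decreases $\Phi$ by at least $\sigma^6/48$. On the ball of radius $\varrho$ around $w_*$, we therefore have

$$\Phi\le\Phi(w_*)+\sigma^6/48\le\Phi(p).$$

Lemma 2 now gives

$$r_p^T(p-w_*)\ge\varrho\|r_p\|. \tag{9}$$

Let $S$ be the ball of radius $\varrho/2$ around $w_*$. Run the central-cut ellipsoid method [7], starting from the ball of radius $2/\sigma$ around $x$, which contains $S$. Let $y$ be the current center.

If $\|y-x\|>2/\sigma$, cut with $y-x$. Otherwise let $p=p(y)$, with $p(x)=x$. Bisection on $[x,y]$ finds $\tilde p\in\mathcal D$ with $\|\tilde p-p\|\le\sigma^9/2000$ in $\mathcal O(\log(1/\sigma))$ evaluations. If $\|r_{\tilde p}\|\le\sigma^2$, return $\tilde p$.

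If not, then $\|r_p\|\ge\sigma^2/2$. Also $r_p^T(y-p)\ge0$, since $p$ minimizes $\Phi$ on the segment. For $w'\in S$ we have $\|y-w'\|\le4/\sigma$, so (9) yields

$$r_{\tilde p}^T(y-w')\ge\frac{\varrho\sigma^2}4-\frac6{\sigma^2}\cdot\frac{\sigma^9}{2000}\cdot\frac4\sigma>0 .$$

We then cut with $r_{\tilde p}$.

No cut removes a point of $S$. By the volume reduction of the ellipsoid method, a point is returned after $\mathcal O(n^2\log(1/\sigma))$ cuts. This proves part 1 of Theorem 2.

### Contraction

Let $d=w^+-w=-\frac14H_w^{-1}r_w$ and $c=\|d\|_w\le\sigma/16$. Lemma 1 gives $a\le1-3\sigma/4$. By (5), every $y\in[w,w^+]$ is in $\mathcal K^\circ$ and satisfies

$$1-\|x-y\|_y\ge1-\frac{a+c}{1-c}\ge\frac{5\sigma}{8(1-c)} .$$

Let $M$ be the average of $\nabla^2\Phi$ over this segment. By (2) and (5), $\sigma H_w\preceq M\preceq5H_w$. Since $r_{w^+}=(I-\frac14MH_w^{-1})r_w$, we get

$$\|r_{w^+}\|^*_{w^+}\le\frac{1-\sigma/4}{1-\sigma/16}\,\|r_w\|_w^*\le(1-\sigma/8)\|r_w\|_w^*,$$

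which proves Lemma 3.

### Continuation

Initially, and after each pass through step 2 of Algorithm 1, the residual for the current right-hand side is at most $\sigma/16$. By Lemma 1, $1-\|x-w\|_w\ge15\sigma/16$. By (5), the dual norms at $x$ and $w$ differ by a factor of at most $16/(15\sigma)$.

Decreasing $\sigma$ to $\sigma'\ge15\sigma/16$ therefore raises the residual to at most

$$\frac\sigma{16}+\frac{16}{15\sigma}(\sigma^2-\sigma'^2)\le\frac{46}{240}\,\sigma\le\frac{\sigma'}4 .$$

By Lemma 3, the next pass takes $\mathcal O(1/\sigma')$ steps. These counts sum geometrically to $\mathcal O(1/\sigma_*)$.

After $k$ iterations of step 3, we have $\|r_w\|_x^*\le(1-\sigma_*/8)^k/15$. Since $\mu\ge1/2$, part 2 of Theorem 2 follows.

## Appendix 4: Sharpness of the threshold

### Adding an inequality

Norms refer to $F$ unless stated otherwise. The point $x$ is interior to the new cone, and $s$ is interior to its dual, which contains $\mathcal K^*$. At $x$,

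$$\widehat H_x=H_x+\ell\ell^T/\gamma^2,\qquad s+\nabla\widehat F(x)=(\psi+\ell)-(1+1/\gamma)\ell .$$

In the dual norm of $\widehat H_x$, both $\psi+\ell$ and $\ell$ have length at most $\gamma$. This proves part 1 of Lemma 4.

Let $L=\|\ell\|_x^*$. The Dikin ellipsoid lies in $\mathcal K$, so $\pi\le\|s\|_x^*\le s^Tx=\nu$. Hence $4/5-\gamma\le L\le\nu+\gamma$, and in particular $L\ge3/4$.

Let $w$ be a $\gamma^2/(2\nu)$-scaling point for $\widehat F$, and put $e=\widehat H_wx-s$. We have $\widehat H_x\preceq(1+L/\gamma)^2H_x$ and $1+L/\gamma\le2\nu/\gamma$, and the new value of $\mu$ is less than $1$. Thus $\|e\|_x^*\le\gamma$. With $\lambda=\gamma/(\ell^Tw)^2$,

$$H_wx=s+e-\lambda\ell,\qquad q:=H_wx+g_x=-(1+\lambda)\ell+e',\qquad\|e'\|_x^*\le2\gamma. \tag{10}$$

The first equation gives $\|x\|_w^2\le\nu+\gamma\sqrt\nu\le2\nu$. By (8), $\|H_wx\|_x^*\le\sqrt\nu\,\|x\|_w^2\le2\nu^{3/2}$. The second equation then gives

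$$(1+\lambda)L\le3\nu^{3/2}. \tag{11}$$

Let $h=x-w$ and $b=\|h\|_x$. If $b\le1/5$, then the identity in (7) and the bounds (5) give $\|q\|_x^*\le2b/(1-b)^2\le5/8$. But (10) gives $\|q\|_x^*\ge4/5-3\gamma>5/8$. So $b>1/5$, and (7) gives $q^Th\ge b/6$. Consequently,

$$(1+\lambda)(\ell^Tw-\gamma)=q^Th-e'^Th\ge b(1/6-2\gamma)\ge1/60 .$$

Together with (11), this gives $\ell^Tw\ge L/(180\nu^{3/2})$. Therefore

$$\|H_wx-s\|_x^*\le\gamma+\lambda L\le\gamma+180^2\nu^3\gamma/L\le2^{16}\nu^3\gamma,$$

which proves part 2.

### The three-dimensional barriers

Parametrize the interior of the exponential cone by

$$w=(uy-\zeta,\ ue^y,\ u),\qquad \zeta,u>0,\quad y\in\mathbb R,$$

and put $A(y)=y+e^{-y}\ge1$. For the pair in Lemma 5,

$$s^Tw=\zeta+uA(50-y),\qquad -g_w^Tx=\frac{A(y)}\zeta+\frac{1+e^{-y}}u .$$

The first expression stays positive at $\zeta=0$. Also $s$ is positive on the nonzero points of the remaining face $\{w_1\le0,\ w_2\ge0,\ w_3=0\}$. Hence $s$ is interior to the dual cone.

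For fixed $y$, the function $\Phi$ has a unique stationary point in $(\zeta,u)$. It is a minimizer, with value $2V(y)$, where

$$V(y)=\sqrt{A(y)}+\sqrt{(1+e^{-y})A(50-y)} .$$

Scaling points thus correspond to stationary points of $V$. Now $V(4)<9$, $V(25)>10$ and $V(50)<9$, and $V(y)\to\infty$ as $|y|\to\infty$. So $V$ has two local minimizers with a local maximizer between them. They are strict because $V$ is analytic and nonconstant. This proves part 1 of Lemma 5.

For part 2, take $x=(0,1,0)$, which lies in all the cones concerned. It suffices to show that $-g_w^Tx$ is not convex in $w$.

For $F_{\exp}$, along the line $w=(-4-3t,\,1,\,1+t)$ it equals

$$1+\frac{1+t}{4+3t-(1+t)\log(1+t)},$$

whose second derivative at $t=0$ is $-1/16$.

For $F_\alpha$, we may assume $\alpha<1/2$ by exchanging the last two coordinates. Put $k=2-2\alpha>1$. Along $w=(c(1+kt),\,1,\,1+t)$, the function equals

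$$1-\alpha+\frac{2\alpha}{1-c^2(1+kt)^2(1+t)^{-k}} .$$

Its second derivative at $t=0$ is $2\alpha k(1-k)c^2+\mathcal O(c^4)$, which is negative for small $c>0$.

### Many scaling points

Let $k=\lfloor(\nu-1)/3\rfloor$. Take the direct sum of $k$ copies of the example in Lemma 5, and multiply the barrier by $(\nu-1)/(3k)\ge1$. Rescale $s$ so that $\mu=1$. The barrier has parameter $\nu-1$, and $\Phi$ has at least $2^k$ strict local minimizers. By Theorem 1, $\pi>1$.

Each of these minimizers $w$ differs from $x$ and satisfies $H_wx+g_x=\psi$. Since $\psi^Tx=0$, inequality (7) gives $-\psi^Tw>0$.

Apply Lemma 4. The new function is $\Phi(w)+\gamma/\ell^Tw$, and $\ell\to-\psi$ as $\gamma\to0$. So it converges uniformly to $\Phi$ on small disjoint closed balls around the $2^k$ minimizers. For small $\gamma$, it has a local minimizer in the interior of each ball. By (1) and part 1 of Lemma 4, the pair lies in $\mathcal N(\eta)$ for small $\gamma$. This proves Theorem 3.

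## Appendix 5: Lower bounds

Call $z\in[-1,1]^m$ a *$\xi$-KKT point* of $\theta$ if, for every $j$,

$$z_j>-1\ \Rightarrow\ \partial_j\theta(z)\le\xi,\qquad z_j<1\ \Rightarrow\ \partial_j\theta(z)\ge-\xi .$$

We use two published results, rescaled from the unit box.

- **(A)** (Vavasis [19]; see also [1].) Let $m=2$. A deterministic method that finds a $\xi$-KKT point of every function with $1$-Lipschitz gradient needs $\Omega(\xi^{-1/2})$ value and gradient queries in the worst case.
- **(B)** (Fearnley, Goldberg, Hollender and Savani [6].) Finding an exact KKT point of a rational quadratic polynomial on $[-1,1]^m$ is CLS-complete.

### Embedding a box

Let $0<\delta\le1/10$ and $\varrho=\delta^6$. For $w=(t,u,v)\in\mathbb R\times\mathbb R\times\mathbb R^m$, put $l_j^\pm=u-(1-\varrho)t\pm v_j$. Define

$$\mathcal C=\{w:\ t\ge0,\ l_j^\pm\ge0\ \ \forall j\},\qquad B(w)=-2\log t-2\sum_{j,\pm}\log l_j^\pm,$$

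$$x=(1,1,0),\qquad s=(5\delta^{-2},1,0).$$

On $\mathcal C$ we have $0\le t\le2u$ and $|v_j|\le u$. Thus $\mathcal C$ is proper and $(x,s)$ is a pair.

**Lemma 6** *Let $F=B+G$ be a LHSCB for $\mathcal C$ with parameter $\nu\in[m,1/\delta]$, and put $\phi(w)=-\nabla G(w)^Tx$. Assume that*

$$-\partial_u\phi\ge1,\qquad|\partial_t\phi|\le1/\delta\qquad\text{on }\mathcal C^\circ\cap\{u=1\}. \tag{12}$$

*Then $\pi\ge4/5$. Every $\delta^{17}$-scaling point $w=u\cdot(\tau,1,z)$ has $\tau\le\delta$ and satisfies, with derivatives taken at $(\tau,1,z)$,*

$$z_j>-1+2\delta\ \Rightarrow\ \partial_{v_j}\phi\le\delta^3,\qquad z_j<1-2\delta\ \Rightarrow\ \partial_{v_j}\phi\ge-\delta^3. \tag{13}$$

*Proof* Let $h=(0,1,0)\in\mathcal C$. Since $x-\varrho h$ is a boundary point, (5) and (6) give $-g_x^Th\ge\|h\|_x\ge1/\varrho$. Also $s^Th/\mu\le1$. Testing $s/\mu+g_x$ against $h$ gives $\pi\ge1-\varrho\ge4/5$.

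For every coordinate vector $h$ we have $x\pm\varrho h\in\mathcal C$, so $\|h\|_x\le\nu/\varrho$ by (8). Hence $s'=H_wx$ satisfies

$$\|s'-s\|_\infty\le\delta^{17}\mu\nu/\varrho\le\delta^8 .$$

Put $\lambda_j^\pm=2\varrho/(l_j^\pm)^2$. By homogeneity, with all right-hand sides evaluated at $(\tau,1,z)$,

$$\begin{aligned}
u^2s'_t&=2/\tau^2-(1-\varrho)\textstyle\sum_{j,\pm}\lambda_j^\pm-\partial_t\phi,\\
u^2s'_u&=\textstyle\sum_{j,\pm}\lambda_j^\pm-\partial_u\phi,\\
u^2s'_{v_j}&=\lambda_j^+-\lambda_j^--\partial_{v_j}\phi .
\end{aligned}$$

The second equation gives $u^2\ge1/2$. The first then gives $2/\tau^2\ge(5\delta^{-2}-1)/2-\delta^{-1}\ge2\delta^{-2}$, so $\tau\le\delta$. Furthermore,

$$u/2\le s'^Tw\le\|x\|_w\|w\|_w=\sqrt{\nu\,s'^Tx}\le\sqrt{6/\delta^3},$$

so $|u^2s'_{v_j}|\le24\delta^5$.

If $z_j>-1+2\delta$, then $l_j^+\ge\delta$ and $\lambda_j^+\le2\delta^4$. The third equation gives $\partial_{v_j}\phi\le2\delta^4+24\delta^5\le\delta^3$. The other implication is symmetric. ∎

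In both applications below, we rescale $s$ to $\mu=1$, which does not affect $\tau$ and $z$, and apply Lemma 4 with $\gamma=\delta^{25}$. We have $2^{16}\nu^3\gamma\le\delta^{17}$ and $\gamma^2/(2\nu)\ge\delta^{52}$. The resulting barrier $\widehat F$ therefore has the following property.

**(P)** *Its parameter is one more than that of $F$, the pair has $\bar\pi\le1+2\delta^{25}$, and every $\delta^{52}$-scaling point satisfies $\tau\le\delta$ and (13).*

We write $\bar z$ for the point obtained from $z$ by moving every coordinate within $2\delta$ of $\pm1$ to that endpoint.

### Black-box barriers

Let $m=2$ and let $\theta$ have $1$-Lipschitz gradient. If $\|\nabla\theta(0)\|_\infty>2$, then one partial derivative has constant sign, and bisection on an edge finds a $\xi$-KKT point with $\mathcal O(\log(1/\xi))$ queries. So (A) remains true when $\theta(0)=0$ and $\|\nabla\theta(0)\|_\infty\le2$, which we assume.

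We first smooth $\theta$ by the usual Whitney construction. Take a grid on the square with mesh between $\delta/2$ and $\delta$. Take a smooth partition of unity $\{\chi_i\}$ with $\chi_i$ supported within $\mathcal O(\delta)$ of the $i$th grid point and with $k$th derivatives $\mathcal O(\delta^{-k})$. Let $T_i$ be the first-order Taylor polynomial of $\theta$ at that grid point, and put $\tilde\theta=\sum_i\chi_iT_i$.

At any $z$, only $\mathcal O(1)$ terms contribute. Each contributing $T_i$ differs from the Taylor polynomial at $z$ by $\mathcal O(\delta^2)$ in value and $\mathcal O(\delta)$ in gradient. Therefore

$$\tilde\theta=\mathcal O(1),\qquad\nabla\tilde\theta=\nabla\theta+\mathcal O(\delta),\qquad\nabla^2\tilde\theta=\mathcal O(1),\qquad\nabla^3\tilde\theta=\mathcal O(1/\delta).$$

All derivatives of $\tilde\theta$ at a point are determined by $\mathcal O(1)$ queries to $\theta$.

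With $\nu\ge13$ as in Theorem 4, define

$$G(t,u,v)=-(\nu-11)\log u-\delta^2\,(t/u)\,\tilde\theta(v/u).$$

The function $F_1=B-(\nu-11)\log u$ is a sum of negative logarithms of linear forms with coefficients at least $2$. So it satisfies the self-concordance inequality with constant $\sqrt2$ instead of $2$. On the slice $u=1$, its Hessian is bounded below by an absolute positive multiple of $I$.

The last term of $G$ is bounded and homogeneous of degree zero, and its derivatives up to order three on the slice are $\mathcal O(\delta)$. By homogeneity, self-concordance need only be checked on the slice. Hence, for small $\delta$, $F=B+G$ is a LHSCB with parameter $\nu-1$.

With $\tau=t/u$ and $z=v/u$,

$$\phi=\frac1u\Big(\nu-11+\delta^2\big[(1-\tau)\tilde\theta(z)-\tau z^T\nabla\tilde\theta(z)\big]\Big).$$

Thus (12) holds for small $\delta$. For $u=1$ and $\tau\le\delta$, we have $\nabla_v\phi=\delta^2(\nabla\theta(z)+\mathcal O(\delta))$.

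By (P), $\widehat F$ has parameter $\nu$, and the pair lies in $\mathcal N(\eta)$ for small $\delta$. Every $\delta^{52}$-scaling point gives an $\mathcal O(\delta)$-KKT point $\bar z$ of $\theta$.

Constructing $\ell$, and hence the cone, takes $\mathcal O(1)$ queries to $\theta$. So does each evaluation of $\widehat F$. By (A), $\Omega(\delta^{-1/2})$ evaluations are needed. Taking $\delta=\epsilon^{1/52}$ proves Theorem 4.

### Explicit barriers

Negative curvature holds for $-\log$ and is preserved by sums and linear substitutions. If $F$ has it, choose $c>0$ with $x-cw\in\mathcal K$. Then $-F'''_w[x]\succeq-cF_w'''[w]=2cH_w\succ0$. This proves part 1 of Theorem 5.

Suppose now that $F_0$ does not have negative curvature. By continuity, there are rational interior points $\hat x,\hat w$ and a rational direction $d$ such that $\phi_0(y)=-\nabla F_0(y)^T\hat x$ satisfies

$$d^T\nabla^2\phi_0(\hat w)\,d=-\kappa<0 .$$

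These data are fixed, and the constants below may depend on them and on $\eta$.

Let $\theta$ be an instance of (B), multiplied by a positive rational so that $\|\nabla^2\theta\|\le1$ and $\|\nabla\theta(0)\|\le1$. The Hessian of $2\|z\|^2-\theta(z)$ lies between $3I$ and $5I$. Cholesky factorization gives

$$\theta(z)=2\|z\|^2-\kappa\sum_{i=1}^m(a_i^Tz+b_i)^2+\text{const},\qquad\|a_i\|,\,|b_i|=\mathcal O(1).$$

Replace the entries of $a_i$ and $b_i$ by rational approximations with error at most $\delta$. This changes each partial derivative on the box by $\mathcal O(m^2\delta)$. Define

$$L_i^\pm w=t\hat x+(u-t)\hat w\pm\delta\big(a_i^Tv+b_i(u-t)\big)d,$$

$$G(w)=\sum_{i,\pm}F_0(L_i^\pm w)-\sum_{j,\pm}\log(u\pm\delta v_j)-Dm\log u,$$

where $D$ is a large integer constant and $\delta m^2$ is sufficiently small.

On $\mathcal C\cap\{u=1\}$, all points $L_i^\pm w$ lie in a fixed compact convex neighborhood of $[\hat x,\hat w]$ inside the domain of $F_0$. So $F=B+G$ belongs to $\mathcal B(F_0)$ and is a LHSCB for $\mathcal C$. Its parameter $\nu$ is $\mathcal O(m)$ and at least $Dm$. Since $L_i^\pm x=\hat x$,

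$$\phi(w)=\sum_{i,\pm}\phi_0(L_i^\pm w)+\sum_{j,\pm}\frac1{u\pm\delta v_j}+\frac{Dm}u .$$

On the slice, each term of the first sum has $t$- and $u$-derivatives bounded by a constant independent of $D$. We fix $D$ so large that the first inequality of (12) holds and $\eta_{\nu+1}<\eta$. The second inequality of (12) and the bound $\nu\le1/\delta$ hold because $\delta m^2$ is small.

Let $u=1$ and $\tau\le\delta$. Then $L_i^\pm w=\hat w+\mathcal O(\sqrt m\,\delta)$, and $\nabla^2\phi_0$ is Lipschitz near $\hat w$. The mean value theorem gives

$$d^T\big(\nabla\phi_0(L_i^+w)-\nabla\phi_0(L_i^-w)\big)=-2\kappa\delta\,(a_i^Tz+b_i)+\mathcal O(m\delta^2).$$

Hence, in each coordinate,

$$\nabla_v\phi=\delta^2\Big(4z-2\kappa\sum_i(a_i^Tz+b_i)a_i\Big)+\mathcal O(m^2\delta^3)=\delta^2\big(\nabla\theta(z)+\mathcal O(m^2\delta)\big).$$

The vector $\ell$ in Lemma 4 can be chosen rational. The example given there has $\|\ell+\psi\|_x^*\le\gamma/\sqrt2$, and $H_x$ is bounded below by an absolute positive multiple of $I$. So it suffices to approximate that vector within a small constant times $\gamma$ and to adjust one coordinate so that $\ell^Tx=\gamma$. Since $F_0$ is effective, $\widehat F\in\mathcal B(F_0)$ is constructed in time polynomial in $\log(1/\delta)$ and the size of $\theta$.

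By (P), the pair lies in $\mathcal N(\eta)$ for small $\delta$. Every $\delta^{52}$-scaling point yields an $\mathcal O(m^2\delta)$-KKT point $\bar z$ of $\theta$.

It remains to make this point exact. Let $I_\pm=\{j:\bar z_j=\pm1\}$. Minimize $\xi\ge0$ over $z\in[-1,1]^m$ subject to

$$z_j=\pm1\ \ (j\in I_\pm),\qquad \partial_j\theta(z)\le\xi\ \ (j\notin I_-),\qquad \partial_j\theta(z)\ge-\xi\ \ (j\notin I_+).$$

This is a linear program whose size is polynomial in that of $\theta$, independently of $\delta$. So its optimal value is either zero or at least $2^{-P}$, where $P$ is a fixed polynomial in the size of $\theta$. The optimal value is also $\mathcal O(m^2\delta)$. A choice of $\delta$ with polynomially many bits therefore forces it to be zero, and an optimal solution is an exact KKT point. By (B), part 2 of Theorem 5 follows. The last assertion of the theorem follows from Lemma 5.

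The hardness is not caused by the length of the output. If $\mu=1$ and $w$ is an exact scaling point, then $\|x\|_w=\sqrt\nu$, and (8) gives $\|\cdot\|_w\le\nu\|\cdot\|_x$. By (5), every point within $\|\cdot\|_x$-distance $c\,\epsilon/\nu^{5/2}$ of $w$ is an $\epsilon$-scaling point, for an absolute constant $c>0$. The instances above thus have rational solutions of polynomial size.

## References

1. Bubeck, S., Mikulincer, D.: How to trap a gradient flow. In: Conference on Learning Theory, PMLR **125** (2020)
2. Chares, P.R.: Cones and interior-point algorithms for structured convex optimization involving powers and exponentials. PhD thesis, Université catholique de Louvain (2009)
3. Dahl, J., Andersen, E.D.: A primal-dual interior-point algorithm for nonsymmetric exponential-cone optimization. Math. Program. **194**, 341–370 (2022)
4. Dahl, J., Tunçel, L., Vandenberghe, L.: New complexity bounds for primal–dual interior-point algorithms in conic optimization. arXiv:2509.10263 (2025)
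5. Fearnley, J., Goldberg, P.W., Hollender, A., Savani, R.: The complexity of gradient descent: CLS = PPAD ∩ PLS. J. ACM **70**(1) (2023)
6. Fearnley, J., Goldberg, P.W., Hollender, A., Savani, R.: The complexity of computing KKT solutions of quadratic programs. In: 56th ACM Symposium on Theory of Computing (2024)
7. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
8. Güler, O.: Hyperbolic polynomials and interior point methods for convex programming. Math. Oper. Res. **22**, 350–377 (1997)
9. Myklebust, T., Tunçel, L.: Interior-point algorithms for convex optimization based on primal-dual metrics. arXiv:1411.2129 (2014)
10. Nesterov, Y.E.: Towards nonsymmetric conic optimization. Optim. Methods Softw. **27**, 893–917 (2012)
11. Nesterov, Y.E.: Lectures on Convex Optimization, 2nd edn. Springer, Cham (2018)
12. Nesterov, Y.E., Nemirovski, A.S.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM, Philadelphia (1994)
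13. Nesterov, Y.E., Todd, M.J.: Self-scaled barriers and interior-point methods for convex programming. Math. Oper. Res. **22**, 1–42 (1997)
14. Nesterov, Y.E., Todd, M.J.: Primal–dual interior-point methods for self-scaled cones. SIAM J. Optim. **8**, 324–364 (1998)
15. Nesterov, Y.E., Tunçel, L.: Local superlinear convergence of polynomial-time interior-point methods for hyperbolicity cone optimization problems. SIAM J. Optim. **26**, 139–170 (2016)
16. Papp, D., Yıldız, S.: On "A homogeneous interior-point algorithm for non-symmetric convex conic optimization". arXiv:1712.00492 (2017)
17. Skajaa, A., Ye, Y.: A homogeneous interior-point algorithm for nonsymmetric convex conic optimization. Math. Program. **150**, 391–422 (2015)
18. Tunçel, L.: Generalization of primal–dual interior-point methods to convex optimization problems in conic form. Found. Comput. Math. **1**, 229–254 (2001)
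19. Vavasis, S.A.: Black-box complexity of local minimization. SIAM J. Optim. **3**, 60–80 (1993)
20. Zhang, R.-J., Fu, W., Dai, Y.-H.: A primal–dual interior-point method for nonsymmetric conic optimization with conjugate-free scaling. arXiv:2608.09206 (2026)
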